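\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Well-Conditioned Completion of Tensors\\ from a Minimal Number of Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor close to a sum of low-order ANOVA terms cannot be completed from fewer entries than the dimension $k$ of the space of such sums. We prove that, for tensors of any fixed order $d\ge3$ with comparable mode sizes, exactly $k$ entries can be chosen so that the condition number of the observation map is bounded independently of the mode sizes. More generally, for an arbitrary family of interactions of the same order, this is possible if and only if the family does not have exactly two members. The resulting completion has worst-case error of optimal order and is computed in linear time. The theorem also produces Riesz bases of characters for Hamming balls, as well as hypertrees of bounded degree with a uniform spectral gap in every dimension at least two.
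\end{abstract}

\section{Introduction}

This article asks which entries of a $d$-way tensor $X\in\R^{n_1\times\cdots\times n_d}$ should be observed when $X$ is close to a sum of low-order interactions and no entry may be wasted. Fix a nonempty family $\cT$ of $s$-element subsets of $[1:d]$, with $s\ge1$. Its members are called \emph{interactions}. Set
\[
V:=\Big\{X:\ X[x]=\sum_{T\in\cT}g_T(x_T)\text{ for some functions }g_T\Big\},
\qquad k:=\dim V,\qquad N:=n_1\cdots n_d .
\]
When $\cT$ consists of all $s$-element sets, $V$ is the space $V_s$ spanned by the ANOVA terms of order at most $s$.

Foucart and Shao (2026) studied completion for the space $V_s$ in the framework of Optimal Recovery. One observes $y=\Lambda X+e$, where $\Lambda X=X_{|\cO}$ lists the entries indexed by a set $\cO$. A recovery map $\Delta$ is assessed by its global worst-case error
\[
{\rm gwce}(\Delta)=\sup\big\{\|X-\Delta(\Lambda X+e)\|:\ {\rm dist}(X,V)\le\eps,\ \|e\|\le\eta\big\},
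\]
all norms being Euclidean. They showed how to compute optimal maps once $\cO$ is given. The error is finite only if $\Lambda$ is injective on $V$, which forces $|\cO|\ge k$. Their Proposition~3 shows that injectivity holds with $|\cO|=k$ for the set of multi-indices that differ from a fixed anchor in at most $s$ modes.

That set is badly conditioned whenever $s<d$. Indeed, let $|x|$ count the modes where $x$ differs from the anchor. The tensor $(|x|-1)\cdots(|x|-s)/s!$ belongs to $V_s$ and has a single nonzero observed entry, equal to $\pm1$. Yet it is at least $1$ on a fraction at least $2^{-d}$ of all entries. The smallest singular value of $\Lambda_{|V}$ is thus at most $2^{d/2}/\sqrt N$, while the quadratic mean of its singular values is $\sqrt{k/N}$.

General results repair this defect by taking more entries. The theorem of Marcus, Spielman, and Srivastava (2015) gives a bounded condition number with $Ck$ entries, see Nitzan, Olevskii, and Ulanovskii (2016). Methods based on Batson, Spielman, and Srivastava (2012) control the smallest singular value with $(1+\delta)k$ entries, see Bartel, Sch\"afer, and Ullrich (2023) and Dolbeault and Chkifa (2024). Their constants blow up as $\delta\to0$, and the last work obtains a stability factor of order $k$ with exactly $k$ samples. No general principle can give a bounded condition number at this critical size: Dong and Rudelson (2024) proved that a random subgaussian frame with subexponentially many vectors contains no well-conditioned basis. They also constructed well-conditioned $\pm1$ matrices of all orders, which settles the case $s=1$ of our question in the opposite regime of many modes of size two.

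Our main result answers the question for tensors of fixed order with large, comparable modes. A \emph{cell} is the set of multi-indices with a prescribed value of $x_T$, for some $T\in\cT$.

\begin{thm}\label{Main}
Let $n\ge2$ be an integer and suppose that $n\le n_l\le\rho n$ for all $l\in[1:d]$.
\begin{enumerate}
\item[(a)] If $|\cT|\ne2$, there is a set $\cO$ of exactly $k$ multi-indices, with at most $C$ of them in each cell, such that
\begin{equation}\label{Riesz}
\frac1C\,\frac kN\,\|X\|^2\ \le\ \sum_{x\in\cO}X[x]^2\ \le\ C\,\frac kN\,\|X\|^2
\qquad\text{for all }X\in V .
\end{equation}
The constant $C$ depends only on $d$ and $\rho$.
\item[(b)] If $|\cT|=2$, then $\Lambda_{|V}$ has condition number at least $\sqrt n/2$ for every set $\cO$ of size $k$.
\end{enumerate}
\end{thm}

Among the spaces $V_s$, the only exception is therefore the additive model for matrices, $(d,s)=(2,1)$. There, a minimal observation set is a spanning tree, and trees of bounded degree are never expanders. The theorem shows that this obstruction has no analogue for tensors of higher order.

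For $V_s$ with $s<d$, the worst-case error improves on that of the anchored set by a factor of order at least $n^{s/2}$ with the same number of entries, and its new order is optimal. The case $d=s+1$ also has a topological reading. Expanding complexes with a full skeleton and bounded degrees were constructed by Lubotzky and Meshulam (2015) and by Lubotzky, Luria, and Rosenthal (2019) as unions of many designs. M\'esz\'aros (2023) proved coboundary expansion for unions of sufficiently many random hypertrees. For spectral expansion, we show that a single hypertree of bounded degree is enough.

The proof first finds $k$ well-conditioned measurements built from short signed sums of entries, and then trades these sums for single entries at no net cost. The second step borrows two ideas. One is to glue octahedra and embed the results sparsely, as is done for combinatorial designs by Keevash (2014). The other is to encode linear equations in complexes, as is done for a different purpose by Ding, Kyng, Probst Gutenberg, and Zhang (2022). The constant $C$ produced by the proof is large, and we make no attempt to optimize it.

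Section~\ref{SecCells} collects facts about cells and proves part~(b). Section~\ref{SecSparse} constructs the measurements. Section~\ref{SecEntries} turns them into entries and proves part~(a). Section~\ref{SecCons} derives the consequences.

\section{The ANOVA Spaces and Their Cells}\label{SecCells}

We index mode $l$ by the \emph{symbols} in $\Omega_l=[0:n_l-1]$ and view tensors as functions $f$ of the \emph{points} $x\in\Omega=\Omega_1\times\cdots\times\Omega_d$. We write $r=|\cT|$, and $\cD$ denotes the family of all subsets of interactions. The space $V$ is the orthogonal sum of the ANOVA components indexed by $\cD$, so
\begin{equation}\label{Dim}
k=\sum_{J\in\cD}\prod_{l\in J}(n_l-1).
\end{equation}
In particular, $k$ is of order $n^s$. We therefore work with the norm given by
\[
\|f\|_*^2:=\frac{n^s}{N}\|f\|^2 .
\]
For a list $Y$ of points, possibly with repetitions, we put $\|f\|_Y^2:=\sum_{y\in Y}f(y)^2$. Then \eqref{Riesz} says that $\|\cdot\|_\cO$ and $\|\cdot\|_*$ are uniformly equivalent on $V$.

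\subsection{Spread lists and sparse sets of cells}

The indicators $\one_\gamma$ of the cells span $V$. A list of points is called \emph{$\delta$-spread} if each cell contains at most $\delta$ of its members.

\begin{lem}\label{Spread}
For all coefficient vectors $u$, one has $\|\sum_\gamma u_\gamma\one_\gamma\|_*^2\le r\|u\|^2$. Conversely, each $f\in V$ can be written as $\sum_\gamma u_\gamma\one_\gamma$ with $\|u\|^2\le\rho^s\|f\|_*^2$. Moreover, $\|f\|_Y^2\le r\delta\rho^s\|f\|_*^2$ for all $f\in V$ and all $\delta$-spread lists $Y$.
\end{lem}

\begin{proof}
For a function $g_T$ of $x_T$, the number $\|g_T\|_*^2$ lies between $\rho^{-s}$ and $1$ times the sum of the squares of its cell coefficients. The first claim follows by the Cauchy--Schwarz inequality. For the second, assign each ANOVA term of $f$ to one interaction containing it. This writes $f=\sum_Tg_T$ with mutually orthogonal summands. Finally, $f(y)^2\le r\sum_{\gamma\ni y}u_\gamma^2$, and summing over $Y$ gives the last claim.
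\end{proof}

A \emph{box} is a product set $\Gamma=\Gamma_1\times\cdots\times\Gamma_d\subseteq\Omega$. A \emph{line} of $\Gamma$ is the set of cells obtained by fixing $T\in\cT$, a mode $l\in T$, and symbols of $\Gamma$ in the other modes of $T$, and then letting $x_l$ run through $\Gamma_l$. The next lemma shows that a sparse set of cells can be left unobserved, with a saving of exactly one entry per cell.

\begin{lem}\label{Holes}
Let $\Gamma$ be a box with $|\Gamma_l|\ge h$ for all $l$. Let $\cA$ be a set of cells meeting $\Gamma$, at most $\kappa$ of which lie on any line. If $h>(r+1)r2^s\kappa$, then there is a set $P\subseteq\Gamma$ of size $\dim V_{|\Gamma}-|\cA|$ such that the elements of $V_{|\Gamma}$ vanishing on $P$ are exactly the linear combinations of the $\one_\gamma$, $\gamma\in\cA$.
\end{lem}

\begin{proof}
Call $v\in\Gamma$ \emph{generic} for $x\in\Gamma$ if, for all $T\in\cT$ and $S\subsetneq T$, the cell given by $(x_S,v_{T\setminus S})$ is not in $\cA$. For a uniformly random $v$, each such condition fails with probability at most $\kappa/h$. Hence any $r+1$ points have a common generic point.

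Let $\gamma\in\cA$ have interaction $T$. Take $x\in\gamma\cap\Gamma$ and $v$ generic for $x$. The point $p_\gamma:=(x_T,v_{T^c})$ lies in $\gamma$ and in no other cell of $\cA$. Thus the $\one_\gamma$, $\gamma\in\cA$, are linearly independent on $\Gamma$.

Now let $f\in V_{|\Gamma}$ vanish on $\Gamma':=\Gamma\setminus\bigcup_{\gamma\in\cA}\gamma$. For all $x,v\in\Gamma$, we have
\[
f(x)=\sum_{J\in\cD}\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(x_I,v_{I^c}).
\]
Indeed, this is inclusion--exclusion if $J$ runs through all subsets of $[1:d]$, and the inner sum vanishes for $J\notin\cD$. When $v$ is generic for $x$, the identity reduces to $f(x)=\sum_Tf(x_T,v_{T^c})$, where the sum is over those $T$ for which the cell given by $x_T$ is in $\cA$. Choose $v$ generic both for $x$ and for the points $p_\gamma$ with $x\in\gamma\in\cA$. Applying the reduced identity to each of these points gives $f(x)=\sum_{\gamma\in\cA}f(p_\gamma)\one_\gamma(x)$.

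The evaluations at the points of $\Gamma'$ therefore span a space of dimension $\dim V_{|\Gamma}-|\cA|$. Take $P\subseteq\Gamma'$ to index a basis of it.
\end{proof}

\subsection{Common modes and the case of two interactions}\label{SubTwo}

If $r=1$, then one point in each cell gives \eqref{Riesz} with $C=1$. If $r\ge2$ and some mode belongs to all interactions, then $V$ is the orthogonal sum of identical spaces, one for each slice in this mode. A set of size $k$ on which $\Lambda_{|V}$ is injective consists of such a set in every slice. Conversely, one good set can be used in all slices. It is thus enough to treat the case
\begin{equation}\label{NoCone}
\bigcap_{T\in\cT}T=\emptyset .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Main}(b)]
By \eqref{NoCone}, the two interactions are disjoint. Merging the modes within each of them and ignoring unused modes, we identify $V$ with the functions $g_1(a)+g_2(b)$ on the edges of a complete bipartite graph with sides of sizes $N_1,N_2\ge n$. Here $k=\nu-1$, where $\nu=N_1+N_2$. The map $\Lambda_{|V}$ is injective only if $\cO$ is a spanning tree. Let $\delta$ be the maximal degree of this tree.

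For the indicator of the edges at a vertex of degree $\delta$, the ratio of $\|f\|_\cO^2$ to the mean of $f^2$ is at least $\delta n$.

On the other hand, the tree has a vertex whose removal leaves only components of size at most $\nu/2$. The largest of them, say $Q$, has at least $(\nu-1)/\delta$ vertices. The function $f(a,b)=\one_Q(a)-\one_Q(b)$ satisfies $\|f\|_\cO=1$. If $p\ge p'$ are the proportions of the two sides lying in $Q$, then $p'\le|Q|/\nu\le p$. So the mean of $f^2$ is at least $p(1-p')\ge|Q|/(2\nu)\ge1/(4\delta)$, and the same ratio is now at most $4\delta$. The squared condition number is thus at least $n/4$.
\end{proof}

The lower inequality in \eqref{Riesz} can still be achieved when $r=2$. Observe the points $(0,b)$ for all $b$, and the points $(a,\bar a)$ for $a\ne0$, where $\bar a=a\bmod N_2$. Since $N_1$ and $N_2$ are comparable, that inequality follows from
\begin{equation}\label{Spider}
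f(a,b)=f(a,\bar a)-f(0,\bar a)+f(0,b).
\end{equation}

\section{A Well-Conditioned System of Measurements}\label{SecSparse}

From now until the end of Section~\ref{SecEntries}, we assume $r\ge3$ and \eqref{NoCone}. In this section, we construct $k$ linear measurements that determine $f\in V$ stably.

\subsection{A stable difference matrix}

The consecutive differences of a vector in $\R^M$ are sparse and determine it up to a constant, but unstably. Its differences along the edges of an expander are stable, but there are too many of them. The next lemma achieves stability with exactly $M-1$ sparse combinations.

\begin{lem}\label{Diff}
There is an absolute constant $c_0$ with the following property. For every $M\ge1$, some matrix $D^{(M)}\in\Z^{(M-1)\times M}$ annihilates the constant vectors, has absolute row and column sums at most $c_0$, and has all its $M-1$ singular values at least $1/c_0$.
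\end{lem}

\begin{proof}
For every $m$, the Margulis--Gabber--Galil graph is an $8$-regular multigraph on $(\Z/m)^2$ whose second eigenvalue is at most $5\sqrt2$, see Hoory, Linial, and Wigderson (2006, Section~8). Tripling its edges, we get graph Laplacians $G_j$ on $\R^{4^j}$, of bounded degree, that are at least $2$ on vectors of mean zero. Let $R_j:\R^{4^{j-1}}\to\R^{4^j}$ repeat each coordinate four times, so that $\|R_j\|=2$.

Suppose first that $M=M_t:=1+4+\cdots+4^t$. Write $v=(v_0,\ldots,v_t)$ with $v_j\in\R^{4^j}$, and define
\[
(Dv)_j:=({\rm Id}+G_j)v_j-R_jv_{j-1},\qquad j\in[1:t].
\]
This matrix has $M-1$ rows and annihilates constants. Its transpose is given by
\[
(D^\top u)_j=({\rm Id}+G_j)u_j-R_{j+1}^\top u_{j+1},\qquad j\in[0:t],
\]
with $u_0=0$ and $u_{t+1}=0$.

If every block of $u$ has mean zero, then so does every block of $D^\top u$, and $\|D^\top u\|\ge3\|u\|-2\|u\|$. If every block of $u$ is constant, then so is every block of $D^\top u$. In that case $G_ju_j=0$ and $\|R_j^\top u_j\|=2\|u_j\|$, so $\|D^\top u\|\ge2\|u\|-\|u\|$. By orthogonality, $\|D^\top u\|\ge\|u\|$ for all $u$.

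In general, $M_t\le M\le4M_t$ for some $t\ge0$. For each of the $M-M_t$ additional coordinates, append a row subtracting from it one of the original coordinates, using each original coordinate at most three times. The new matrix is block triangular with diagonal blocks $D$ and ${\rm Id}$, so it has a uniformly bounded right inverse.
\end{proof}

\subsection{Local and global measurements}

An integer $h$, depending only on $d$ and $\rho$, will be fixed in Subsection~\ref{SubLLL}. To avoid circularity, constants denoted by $C_0$ depend only on $d$ and $\rho$ and not on $h$, whereas constants denoted by $C$ may also depend on $h$. Both may change from line to line. We assume $n\ge2dh$, because only finitely many tensor formats are left out and any injective set of size $k$ works for them.

\paragraph{Boxes.}
Choose a prime $q$ with $n/(2h)\le q\le n/h$, so that $q\ge d$. Let $A=[0:q-1]$, and let $\pi$ denote reduction modulo $q$, applied modewise. Let $\cR\subseteq A^d$ be the Reed--Solomon code formed by the values at $1,\ldots,d$ of the polynomials of degree less than $s$ over $\Z/q$. Any values in any $s$ modes are taken by exactly one codeword. Consequently, \emph{every cell meets exactly one of the boxes}
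\[
\Gamma_c:=\pi^{-1}(c),\qquad c\in\cR .
\]
The sides of these boxes have sizes between $h$ and $3\rho h$. In particular, their union is $C$-spread.

\paragraph{The measurements.}
For a function $\varphi$ of one mode $l$, define
\begin{align*}
\partial_b\varphi&:=\varphi(b)-\varphi(b-q), && b\in\Omega_l\setminus A,\\
D_{i,\theta}\varphi&:=\sum_{a\in A}D^{(q)}_{i,a}\,\varphi(a+\theta q), && i\in[1:q-1],\ \theta\in[0:h-1].
\end{align*}
For each $J\in\cD$, fix an interaction $T_J\supseteq J$ and put $B_J:=\prod_{l\in J}(\Omega_l\setminus A)$.

A \emph{local measurement of type $J$} is indexed by $b\in B_J$ and by $c\in\cR$ with $c_J=\pi(b)$. It applies $\partial_{b_l}$ in each mode $l\in J$ and evaluates each other mode $l$ at $c_l$. It involves only points of $\Gamma_c$.

A \emph{global measurement of type $(J,L)$} is defined for disjoint sets $J,L$ such that $J\cup L\in\cD$ and $L\not\subseteq T_J$. It is indexed by $b\in B_J$ and $i\in[1:q-1]^L$, and has the form
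\begin{equation}\label{Global}
\frac1{\sqrt M}\sum_{p=1}^M\lambda_p,\qquad M:=q^{\,s-|J|-|L|}.
\end{equation}
Each functional $\lambda_p$, called a \emph{reading}, acts as follows:
\begin{itemize}
\item in each mode $l\in J$, it applies $\partial_{b_l}$;
\item in each mode $l\in L$, it applies $D_{i_l,\theta}$, where $\theta:=\sum_{j\in J}b_j\bmod h$;
\item in each other mode, it evaluates at a \emph{free symbol}, which will be chosen later and separately for each reading.
\end{itemize}
Allowing repetitions, a reading is a signed sum of at most $C_0$ entries. The points involved form its \emph{stencil}.

\begin{prop}\label{System}
There are exactly $k$ measurements, of which $\sum_{c\in\cR}\dim V_{|\Gamma_c}$ are local. If the list of all stencil points is $C_0$-spread, then the vector $\Phi f$ of all measurements satisfies $\|f\|_*\le C\|\Phi f\|$ for every $f\in V$.
\end{prop}

\begin{proof}
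The count of local measurements is \eqref{Dim} applied to each box.

Split the functions of one mode into a direct sum $F^0\oplus F^1\oplus F^2$. Here $F^0$ consists of the constants, $F^1$ of the functions $g\circ\pi$ with $\sum_{a\in A}g(a)=0$, and $F^2$ of the functions vanishing on $A$. The functionals $\partial_b$ annihilate $F^0\oplus F^1$. By telescoping, they form a coordinate system on $F^2$ with $\|\varphi\|^2\le C\sum_b(\partial_b\varphi)^2$. The functionals $D_{i,\theta}$ annihilate $F^0$ and send $g\circ\pi$ to $(D^{(q)}g)_i$, whatever the value of $\theta$.

Let $V_{J,L}$ be the tensor product of $F^2$ in the modes of $J$, of $F^1$ in the modes of $L$, and of $F^0$ in the other modes. Then $V$ is the direct sum of the $V_{J,L}$ over disjoint $J,L$ with $J\cup L\in\cD$. For each $J$, merge the summands with $L\subseteq T_J$ into one space $W_J$. There is now one summand for each type of measurement.

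\emph{Each type controls its own summand.} An element of $W_J$ has the form $f(x)=g(x_J,\pi(x_{T_J\setminus J}))$, with $g$ in $F^2$ for the modes of $J$ and arbitrary otherwise. By the property of the code, there is exactly one local measurement of type $J$ for each pair in $B_J\times A^{T_J\setminus J}$. There are thus $\dim W_J$ of them, and the sum of their squares at $f$ is at least $\|g\|^2/C\ge\|f\|_*^2/C$.

Likewise, there are $\dim V_{J,L}$ global measurements of type $(J,L)$. On an element $f(x)=g(x_J,\pi(x_L))$ of $V_{J,L}$, the $M$ readings in \eqref{Global} coincide. By Lemma~\ref{Diff}, applied in each mode of $L$, the sum of the squares of these measurements is at least $M\|g\|^2/C\ge\|f\|_*^2/C$. In particular, the total number of measurements is $k$.

\emph{The system is triangular.} Order the types by decreasing $|J|$. For a given $J$, put the global types first, by decreasing $|L|$, and the local type last. A measurement involving $J$ annihilates $V_{J',L'}$ unless $J'\supseteq J$. A measurement of type $(J,L)$ annihilates $V_{J,L'}$ unless $L'\supseteq L$, so it annihilates $W_J$ too. Hence each type annihilates all later summands.

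Finally, the square of \eqref{Global} at $f$ is at most $\sum_p\lambda_p(f)^2$. Lemma~\ref{Spread} therefore gives $\|\Phi f\|\le C\|f\|_*$ on all of $V$. The components of $f$ can now be bounded one after another by $C\|\Phi f\|$, and their number depends only on $d$.
\end{proof}

The readings are few, even near any given symbols. The shift $\theta$ was introduced for this purpose.

\begin{lem}\label{Few}
Fix a set $S$ of at most $s$ modes and symbols $x_S$. Consider the readings whose type satisfies $S\subseteq J\cup L$ and which have a stencil point equal to $x_S$ on $S$. Their number is at most $C_0$ if $|S|=s$, and at most $C_0n^{s-|S|}/h$ if $|S|<s$.
\end{lem}

\begin{proof}
Fix a type. For $l\in S$, the symbol $x_l$ leaves at most $C_0$ choices for $b_l$ or $i_l$. Counting the other indices and the index $p$, we obtain at most
\[
C_0\,n^{|J\setminus S|}\,q^{\,s-|J\cup S|}
\]
readings. This settles the case $|S|=s$. Since $q\le n/h$, it also settles the case $|J\cup S|<s$.

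In the remaining case, $S$ contains the nonempty set $L$, and some $j\in J$ is not in $S$. For $l\in L$, the symbol $x_l$ reveals $\theta=\lfloor x_l/q\rfloor$. Once the other indices are chosen, $b_j$ is thus determined modulo $h$, which gains the required factor.
\end{proof}

\section{From Measurements to Entries}\label{SecEntries}

The local measurements are easy to realize, since each box has bounded size. The difficulty is to realize a reading at the price of one entry. We do so by observing several entries, all but one of which are paid for by leaving cells unobserved in the boxes.

\subsection{Trading a signed sum for entries}

A \emph{formal point} is a $d$-tuple whose $l$th component is either a symbol of $\Omega_l$ or a variable attached to mode $l$. Its \emph{formal cells} are its restrictions to the interactions $T\in\cT$.

\begin{lem}\label{Gadget}
Let $x^1,\ldots,x^K$ be formal points with signs $\sigma_1,\ldots,\sigma_K$. There are a list $Y$ of at most $2^{r+2}K$ formal points, signs $\sigma_y$, and a tree with vertex set $Y$ such that:
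\begin{enumerate}
\item[(i)] each $y\in Y$ arises from one of the $x^j$ by replacing some components with new variables;
\item[(ii)] $\sum_j\sigma_jf(x^j)=\sum_{y\in Y}\sigma_yf(y)$ for all $f\in V$ and all values of the variables;
\item[(iii)] the endpoints of each edge of the tree share a formal cell that involves a new variable and belongs to no other member of $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the following set of vectors indexed by the interactions:
\[
Z:=\{m\one+\one_I:\ m\in\Z/(4K),\ \emptyset\ne I\subsetneq\cT\}\subseteq(\Z/(4K))^{\cT}.
\]
Give $z=m\one+\one_I$ the sign $\sigma_z=(-1)^{(r-1)m+|I|}$.

For each $z\in Z$ and $T\in\cT$, exactly one other element of $Z$ agrees with $z$ outside coordinate $T$, and it has the opposite sign. Indeed, if the remaining coordinates take two values $m$ and $m+1$, then coordinate $T$ can be $m$ or $m+1$. If they all equal $m$, then the two elements are $m\one+\one_{\{T\}}$ and $(m-1)\one+\one_{\cT\setminus\{T\}}$. We join each such pair by an edge of color $T$.

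For $j\in[1:K]$, choose $z^j=4j\one+\one_{I_j}$ with sign $-\sigma_j$. This is possible with $|I_j|\in\{1,2\}$ because $r\ge3$. We claim that the graph stays connected when the $z^j$ are deleted. The elements with a given $m$ form an $r$-dimensional cube without two opposite corners. This layer remains connected after one more deletion: it is a $6$-cycle for $r=3$, and for $r\ge4$ the cube is $4$-connected. Consecutive layers are joined by $r$ disjoint edges, at most one of which is lost. This proves the claim. Fix a spanning tree of the remaining graph.

For each mode $l$, give $z$ the label $\phi_l(z):=(z_T)_{T\not\ni l}$, which is a nonempty tuple by \eqref{NoCone}. No interaction contains another, so the labels $\phi_l(z)$, $l\in T$, record precisely the coordinates of $z$ other than $z_T$. Thus:
\begin{equation}\label{Edge}
\text{distinct $z,z'$ have equal labels in all modes of $T$ iff they form an edge of color $T$.}
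\end{equation}
Moreover, if $z$ and $z'$ have the same label in some mode, then all their coordinates lie among three consecutive residues. These residues meet $\{4j,4j+1\}$ for at most one $j$. Thus:
\begin{equation}\label{Far}
\text{if $z$ and $z'$ share a label, then at most one $z^j$ shares a label with $z$ or $z'$.}
\end{equation}
In particular, different $z^j$ share no label.

In each mode $l$, replace the label $\phi_l(z^j)$ with $x^j_l$, and replace every other label with a new variable of its own. This sends each $z$ to a formal point $\hat z$, with $\hat z^j=x^j$. Let $Y$ be the list of the $\hat z$ with $z\notin\{z^1,\ldots,z^K\}$, carrying the signs $\sigma_z$.

Property (i) follows from \eqref{Far} with $z'=z$. For a function $f$ of $x_T$, the terms of $\sum_{z\in Z}\sigma_zf(\hat z)$ cancel along the edges of color $T$, which gives (ii).

For (iii), take a tree edge $\{z,z'\}$ of color $T$, and the formal cell $\hat z_T=\hat z'_T$. If it involved no new variable, then by \eqref{Far} the labels of $z$ on $T$ would all be those of a single $z^j$, contradicting \eqref{Edge}. Now suppose that $\hat z''_T=\hat z_T$. The new variable shows that $z''$ and $z$ share a label. By \eqref{Far}, all their labels that were not replaced by new variables come from a single $z^j$. Hence $z''$ and $z$ have equal labels in all modes of $T$, and \eqref{Edge} gives $z''\in\{z,z'\}$.
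\end{proof}

\subsection{Choice of the symbols}\label{SubLLL}

Regard all free symbols of all readings as distinct variables. For each global measurement \eqref{Global}, introduce $M-1$ \emph{auxiliary points} $w_1,\ldots,w_{M-1}$ made entirely of new variables, and set
\begin{equation}\label{Ep}
E_p(f):=\lambda_p(f)+\sum_{j=1}^{M-1}D^{(M)}_{j,p}\,f(w_j),\qquad p\in[1:M].
\end{equation}
Each $E_p$ is a signed sum of at most $C_0$ values. Apply Lemma~\ref{Gadget} to each of them, with separate new variables. This gives one list $Y$ per reading.

Let $\mathcal F$ be the list of all stencil points, all auxiliary points, and all members of the lists $Y$. Each variable occurs in at most $C_0$ members of $\mathcal F$. A formal cell of a member of $\mathcal F$ is called \emph{variable} if it involves a variable, and \emph{fixed} otherwise. Formal cells with identical expressions are regarded as one.

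\begin{prop}\label{Packing}
There is a number $\kappa$, depending only on $d$ and $\rho$, such that the following holds for all $h$ large enough in terms of $d$ and $\rho$. The variables can be given values so that distinct formal cells become distinct cells, and so that each line of each box $\Gamma_c$ contains at most $\kappa$ of the variable cells. The list $\mathcal F$ is then $C_0$-spread.
\end{prop}

\begin{proof}
Choose the variables independently and uniformly in $[0:n-1]$. We need two estimates.

First, the expected number of variable cells that become a given cell $\gamma$ is at most $C_0/h$. To see this, group them according to the set $S$ of modes in which they have actual symbols, so that $|S|<s$. By Lemma~\ref{Gadget}(i), these symbols come from a single stencil point of the corresponding reading. By Lemma~\ref{Few}, at most $C_0n^{s-|S|}/h$ cells of the group agree with $\gamma$ on $S$. For $S=\emptyset$, this count covers the auxiliary points too, since they are fewer than the readings. Each such cell becomes $\gamma$ with probability at most $n^{|S|-s}$.

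Second, a given variable cell coincides with some fixed cell with probability at most $C_0/h$. Indeed, every fixed cell is a cell of a stencil point. Condition on all but one of the variables of the given cell. By Lemma~\ref{Few} with $|S|=s-1$, at most $C_0n/h$ values of the last variable produce a fixed cell.

For an integer $t\ge2$, consider the following bad events:
\begin{enumerate}
\item[(1)] a given variable cell coincides with some fixed cell;
\item[(2)] two given distinct variable cells coincide;
\item[(3)] $t$ given variable cells with pairwise disjoint sets of variables fall on one line of a box.
\end{enumerate}
Fix a variable cell and add up the probabilities of the events in which it takes part. Type (1) contributes at most $C_0/h$. In type (2), at most $C_0$ partners share a variable with it, and each contributes at most $1/n$. The other partners are independent of it and contribute at most $C_0/h$ in total. For type (3), the cell falls on $s$ lines. Each line consists of at most $3\rho h$ cells, so it receives at most $C_0$ variable cells in expectation. By independence, this type contributes at most $sC_0^{t-1}/(t-1)!$.

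Each bad event depends on at most $st$ variables, and each variable occurs in at most $C_0$ formal cells. Hence the probabilities of all bad events sharing a variable with a given one, itself included, add up to at most
\[
C_0\,t\,\Big(\frac1h+\frac{C_0^{\,t-1}}{(t-1)!}\Big).
\]
This is at most $1/4$ if we first choose $t$ large and then $h$ large. Under this condition, the Lov\'asz Local Lemma guarantees an outcome in which no bad event occurs; apply Alon and Spencer (2016, Lemma~5.1.1) with weights equal to twice the probabilities.

Among more than $\kappa:=C_0t$ variable cells, one can greedily select $t$ with pairwise disjoint sets of variables. So no line contains more than $\kappa$ of them. Finally, a variable cell belongs to at most $C_0$ members of $\mathcal F$. So does a fixed cell, by Lemma~\ref{Few} with $|S|=s$. Thus $\mathcal F$ is $C_0$-spread.
\end{proof}

We now fix $h$ large enough for Proposition~\ref{Packing} and with $h>(r+1)r2^s\kappa$. We also fix values of the variables as in that proposition.

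\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{Main}(a)]
Let $\cA$ consist of one cell of each auxiliary point, together with the cell given by Lemma~\ref{Gadget}(iii) for each edge of each tree. All of these are variable cells. Since distinct formal cells have become distinct cells, we have three facts:
\begin{itemize}
\item no stencil point lies in a cell of $\cA$;
\item each auxiliary point lies in exactly one cell of $\cA$, namely its own;
\item among the members of all the lists $Y$, the cell of a tree edge contains exactly the two endpoints of this edge.
\end{itemize}
Apply Lemma~\ref{Holes} to each box $\Gamma_c$ and to the cells of $\cA$ meeting it, obtaining a set $P_c$. Let $\cO$ be the concatenation of all the sets $P_c$ and all the lists $Y$.

\paragraph{The number of entries.}
Each list $Y$ has one more member than its tree has edges. Each global measurement has one more reading than it has auxiliary points. Since every cell of $\cA$ meets exactly one box, Proposition~\ref{System} gives
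\[
|\cO|=\sum_{c}\dim V_{|\Gamma_c}-|\cA|+\sum_Y|Y|
=\sum_c\dim V_{|\Gamma_c}+\#\{\text{global measurements}\}=k .
\]

\paragraph{The upper bound.}
The list $\cO$ is $C$-spread, so Lemma~\ref{Spread} yields $\|f\|_\cO\le C\|f\|_*$.

\paragraph{The lower bound.}
Let $f\in V$ and put $\beta:=\|f\|_\cO$. We proceed in four steps.

\emph{Step 1.} The boxes have bounded size, so Lemma~\ref{Holes} has been applied to finitely many configurations up to relabeling. On each box, $f$ is therefore within distance $C\|f\|_{P_c}$ of a combination of the $\one_\gamma$, $\gamma\in\cA$. As each cell meets only one box, there are coefficients $u_\gamma$ such that
\[
f':=f-\sum_{\gamma\in\cA}u_\gamma\one_\gamma\in V
\qquad\text{satisfies}\qquad
\sum_c\|f'\|_{\Gamma_c}^2\le C\beta^2 .
\]
Thus the vector of local measurements of $f'$ has norm at most $C\beta$.

\emph{Step 2.} By Lemma~\ref{Gadget}(ii), the vector of the values $E_p(f)$, taken over all readings, has norm at most $C\beta$. The functions $f$ and $f'$ agree on the stencils, and the rows of $D^{(M)}$ sum to zero. For each global measurement, summing \eqref{Ep} over $p$ thus gives
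\[
\Big(\frac1{\sqrt M}\sum_p\lambda_p(f')\Big)^2=\Big(\frac1{\sqrt M}\sum_pE_p(f)\Big)^2\le\sum_pE_p(f)^2 .
\]
Hence $\|\Phi f'\|\le C\beta$. Proposition~\ref{System} gives $\|f'\|_*\le C\beta$, and then Lemma~\ref{Spread} gives $\|f'\|_{\mathcal F}\le C\beta$.

\emph{Step 3.} It follows that the vector of all readings $\lambda_p(f)=\lambda_p(f')$ has norm at most $C\beta$. By \eqref{Ep} and Lemma~\ref{Diff}, each global measurement satisfies
\[
\sum_jf(w_j)^2\le c_0^2\sum_p\big(E_p(f)-\lambda_p(f)\big)^2 .
\]
The coefficient of the cell of an auxiliary point $w$ is $u_\gamma=f(w)-f'(w)$. So these coefficients form a vector of norm at most $C\beta$. Add the corresponding terms $u_\gamma\one_\gamma$ to $f'$ and call the result $f''$. By Lemma~\ref{Spread}, both $\|f''\|_*$ and $\|f''\|_\cO$ are at most $C\beta$.

\emph{Step 4.} At a member $y$ of a list $Y$, the value $(f-f'')(y)$ is the sum of the coefficients $u_\gamma$ over the tree edges at $y$. Removing leaves one at a time recovers these coefficients from the values. The trees have bounded size, so the remaining coefficients form a vector of norm at most $C\|f-f''\|_\cO\le C\beta$. A last use of Lemma~\ref{Spread} gives $\|f\|_*\le C\beta$.

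In particular, the $k$ members of $\cO$ determine the elements of a $k$-dimensional space, so they are distinct. As $k$ is of order $n^s$, the two bounds give \eqref{Riesz}.
\end{proof}

\section{Consequences}\label{SecCons}

\subsection{Optimal completion from accurate and inaccurate observations}

When $|\cO|=k$ and $\Lambda_{|V}$ is injective, the interpolation map $\Delta^{\rm int}:=(\Lambda_{|V})^{-1}$ is defined. The tensors consistent with the model and with the data $y$ form a set that is symmetric about $\Delta^{\rm int}(y)$. So interpolation is the best recovery map for this $\cO$, at every $y$. The next result shows that our sets are also the best ones, up to a constant.

\begin{cor}\label{Optimal}
Let $\cT$ be any family of interactions, let the mode sizes be as in Theorem~\ref{Main}, and let $\eps,\eta\ge0$ with $\eps+\eta>0$. There is a set of $k$ entries, independent of $\eps$ and $\eta$, for which
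\[
{\rm gwce}(\Delta^{\rm int})\le C\sqrt{N/k}\;(\eps+\eta).
\]
For any set of $m$ entries and any recovery map $\Delta$, the error is infinite if $m<k$, and otherwise
\[
{\rm gwce}(\Delta)\ge\sqrt{N/m-1}\;(\eps+\eta).
\]
\end{cor}

\begin{proof}
Take the set from Theorem~\ref{Main}(a), or the set from Subsection~\ref{SubTwo} if $r=2$. Then $\|\Delta^{\rm int}\|\le C\sqrt{N/k}$. Write $X=v+w$ with $v\in V$ and $\|w\|\le\eps$. The error equals $w-\Delta^{\rm int}(\Lambda w+e)$, which gives the upper bound.

For the lower bound, the error is infinite unless $\Lambda_{|V}$ is injective, so we assume injectivity. The space $V$ is invariant under permutations of the symbols in each mode, so its orthogonal projector has constant diagonal $k/N$. The squared singular values of $\Lambda_{|V}$ thus have mean $m/N$. Hence some $v\in V$ satisfies $\|\Lambda v\|=\eps+\eta$ and $\|v\|^2\ge(N/m)(\eps+\eta)^2$. Put
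\[
X:=v-\frac{\eps}{\eps+\eta}\Lambda^*\Lambda v .
\]
Then ${\rm dist}(X,V)\le\eps$ and $\|\Lambda X\|=\eta$, so both $X$ and $-X$ can produce the data $y=0$. Thus ${\rm gwce}(\Delta)\ge\|X\|$. Since $X$ agrees with $v$ outside $\cO$, we have $\|X\|^2\ge(N/m-1)(\eps+\eta)^2$.
\end{proof}

Applied to the tensor exhibited in the introduction, the same argument shows that the anchored set has error of order at least $\sqrt N(\eps+\eta)$. This is the announced gain of order $\sqrt k\asymp n^{s/2}$.

\subsection{Tensor computations}

Let $\cO$ be given by Theorem~\ref{Main}(a), and let $H$ be its incidence matrix, with one row per point of $\cO$ and one column per cell. It has $r$ ones in each row and at most $C$ in each column. By \eqref{Riesz} and Lemma~\ref{Spread}, every $y\in\R^k$ equals $Hu$ for some $u$ with $\|u\|\le C\|y\|$. Consequently,
\begin{equation}\label{Gram}
C^{-1}\,{\rm Id}\preceq HH^\top\preceq C\,{\rm Id}.
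\end{equation}

\begin{cor}
Fix $d$ and $\rho$. For the sets of Corollary~\ref{Optimal}, cell coefficients representing $\Delta^{\rm int}(y)$ up to a relative error $\delta\in(0,1/2)$ can be computed with $O(k\log(1/\delta))$ operations and $O(k)$ storage. Any entry is then obtained with $O(1)$ operations.
\end{cor}

\begin{proof}
For $r=2$, use \eqref{Spider}. Otherwise, apply the conjugate gradient method to $HH^\top z=y$ and return $u=H^\top z$. By \eqref{Gram}, a relative residual of $\delta/C$ is reached after $O(\log(1/\delta))$ iterations, each of cost $O(k)$. By \eqref{Riesz}, the relative error of the tensor $\sum_\gamma u_\gamma\one_\gamma$ is then at most $\delta$.
\end{proof}

No array of size $N$ is formed. By comparison, one ANOVA projection by the fast Fourier transform, as in Foucart and Shao (2026), takes on the order of $N\log N$ operations.

\subsection{Fourier submatrices and hypertrees}

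\paragraph{Riesz bases of characters.}
The complexification of $V$ is spanned by the characters of $\prod_l\Z/n_l$ whose frequencies are supported in an interaction. Foucart and Shao (2026) established injectivity by showing that the principal submatrix of the Fourier matrix on a Hamming ball is invertible. The conditioning of square Fourier submatrices with prescribed columns was studied by Ferguson, Mayeli, and Sothanaphan (2019). In this language, Theorem~\ref{Main} gives the following.

\begin{cor}
Let $\Sigma\subseteq(\Z/n)^d$ be a union of $r$ distinct coordinate subgroups of the same dimension $s\ge1$, for instance a Hamming ball of radius $s$ about $0$. If $r\ne2$, some square submatrix of the Fourier matrix with column set $\Sigma$ has condition number bounded in terms of $d$ alone. If $r=2$, all such submatrices have condition number at least $\sqrt n/2$.
\end{cor}

\paragraph{Expanding hypertrees.}
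An $s$-dimensional \emph{hypertree} in a simplicial complex consists of its full $(s-1)$-skeleton and of a set of $s$-faces whose boundaries form a basis of its real $(s-1)$-boundaries. Hypertrees were studied by Kalai (1983) in the simplex and by Adin (1992) in complete multipartite complexes. Call a hypertree \emph{$C$-expanding} if each $(s-1)$-face lies in at most $C$ of its $s$-faces and all nonzero eigenvalues of its upper Laplacian on $(s-1)$-cochains lie in $[1/C,C]$. For $s=1$ and fixed $C$, there are only finitely many such trees.

\begin{cor}
For each $s\ge2$, there is a constant $C$ such that every complete $(s+1)$-partite complex with parts of equal size $n\ge2$ contains an $s$-dimensional $C$-expanding hypertree. Moreover, for an absolute constant $C$, the simplex on any number $\nu\ge6$ of vertices contains a two-dimensional $C$-expanding hypertree.
\end{cor}

\begin{proof}
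Take $d=s+1$ and $V=V_s$, so that $r=s+1\ge3$. Points are then $s$-faces, cells are $(s-1)$-faces, and $V$ is the space of $s$-coboundaries. Up to the signs of its columns, $H$ is the coboundary matrix of the complex with top faces $\cO$. Its $k$ rows are independent, so this complex is a hypertree. The nonzero eigenvalues of $H^\top H$ are controlled by \eqref{Gram}.

For the simplex, split the vertices into three classes whose sizes $n_1,n_2,n_3$ differ by at most one, and take the complex just constructed with $\rho=2$. It has $k=n_1n_2+n_1n_3+n_2n_3-\nu+1$ triangles. For each edge $\{a,b\}$ inside class $l$, add the triangle whose third vertex is $a+b\bmod n_{l+1}$ in class $l+1$, the classes being ordered cyclically. Each edge lies in at most two added triangles, and the total number of triangles is $\binom{\nu-1}2$. The new coboundary matrix is block triangular, with diagonal blocks equal to $H$ and ${\rm Id}$ up to signs, and with a bounded off-diagonal block. It is therefore bounded and has a bounded right inverse.
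\end{proof}

Two questions remain open here. One is the true dependence of $C$ on $d$. The other is the classification for ANOVA models whose maximal interactions have different orders.

\end{document}
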